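\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\BD}{\mathsf{BD}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Lit}{\mathtt{Lit}}
\newcommand{\Agg}{\mathtt{Agg}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\leqt}{\leq_t}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}
\title{How many sources does a belief need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
B\'ilkov\'a, Frittella, Majer and Nazari introduced a logic of monotone coherent belief over Belnap-Dunn logic, and noted that its models need not come from probabilistic sources by minimum or maximum. We show that all its models in $n\geq2$ variables do come from sources if we admit every aggregation strategy that is monotone, compatible with negation and invariant under substitution. For $n\geq2^{12}$ the worst case takes exactly $\frac12\left(\binom{2n}{n}+2^n\right)$ sources, even when both the sources and the strategy are tailored to the belief. With one source fewer, the worst-case error is $1/2$ and the $n$-variable logic is incomplete. The classical problem has a different kind of answer: for all sufficiently large $N$, every capacity on $N$ points is a nondecreasing function of $N-2$ probability measures, and $N-2$ is optimal.
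\end{abstract}

\section{Introduction}
An agent's beliefs are often on record when the information behind them is not. We may then ask whether the beliefs could have been formed from probabilistic sources at all, and how many sources this would have taken.

The framework of \cite{BFMN} makes these questions precise. Its sources are non-standard probabilities \cite{KMR} over Belnap-Dunn logic $\BD$, which give each formula a degree of positive and a degree of negative support. An \emph{aggregation strategy}, such as a weighted average, $\Min$ or $\Max$, turns them into a belief. The results of $\Min$ and $\Max$ are usually not probabilities, but they respect entailment and negation. These two properties are the modal axioms of the logic of monotone coherent belief $(\BD,M,\BD)$. The completeness theorem of \cite{BFMN} for this logic concerns arbitrary assignments with the two properties, and its authors point out that they cannot in general recover sources from such an assignment. The later papers \cite{BFKMN,BFKM} develop the framework for probabilities and belief functions.

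\begin{example}[Auditing an investigation]
An investigator gives positive support $1$ to the consequences of $x_1$, to those of $x_2$ and to those of $x_3\vee x_4$, and positive support $0$ to every other formula. She did not use $\Min$: all her sources would be certain of $x_1$ and of $x_2$, hence of $x_1\wedge x_2$. She did not use $\Max$: no source would support $x_3$ or $x_4$, hence none would support $x_3\vee x_4$. An auditor who does not know her method must allow for other strategies before concluding that she consulted more sources than she declared.
\end{example}

We allow every strategy that respects entailment and negation and is invariant under substitution. The last condition is the logical form of McConway's marginalization property \cite{McConway}. We look for the least $k$ such that each belief in $n$ variables results from some $k$ sources under some such strategy.

Two neighbouring problems have been studied. In the first, the \emph{strategy is fixed}. For classical sources, $\Min$ followed by a threshold leads to the dimension of simple games \cite{TZ}, which on $N$ points can be at least $\frac1N\binom{N}{\lfloor N/2\rfloor}$ \cite{OKM}. In the second, the \emph{sources are fixed} and must serve all beliefs at once. They then have to embed the lattice of formulas in a product of chains, and this is governed by Dilworth's theorem \cite{Dilworth}. Recently, Sarangi, Sverdlov, Dym and De \cite{SSDD} showed that an order embedding of the multisets over $N$ points needs exactly $N$ coordinates, and used such embeddings to represent monotone set functions.

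When \emph{neither} is fixed, the savings can be large. For instance, every Boolean slice function is a nondecreasing function of two measures \cite{Rosenbloom}. The multidimensional distorted probabilities of Narukawa and Torra \cite{NT} are representations of this kind in which the measures have disjoint supports, and they represent any capacity on $N$ points using $N$ measures. We know of no earlier determination of the worst case for unrestricted measures, either classically or over $\BD$.

\medskip\par\noindent
In Section~\ref{sec:main} we determine it over $\BD$. A fixed panel of $\frac12\left(\binom{2n}{n}+2^n\right)$ sources serves all beliefs in $n\geq2$ variables. For $n\geq2^{12}$, there is a belief that cannot be obtained from any smaller number of sources, however they are chosen. If positive and negative support must be aggregated separately by the same function, as with $\Min$ and $\Max$, the exact number in this range of $n$ is $\binom{2n}{n}$. The same numbers tell us exactly when $(\BD,M,\BD)$ is complete for models with $k$ sources.

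Thus, over $\BD$ and for large $n$, tailoring the sources to the belief saves nothing in the worst case. In Section~\ref{sec:classical} we show that classically it saves exactly two: on $N$ points, for $N$ sufficiently large, the answer is $N-2$.

Both lower bounds count the states that are heaviest for some source. This device goes back to Dushnik \cite{Dushnik} and is also used in \cite{SSDD}. It yields a pair of formulas that the sources order wrongly, but the pair depends on the sources. Our task is to build a single belief that anticipates every choice of sources. We use codes to keep the resulting requirements from interfering, as \cite{OKM} does for a different purpose.

\section{Preliminaries}
We fix $n\geq2$ and write $\Lang$ for the set of formulas built from $x_1,\dots,x_n$ using $\wedge,\vee,\neg$. We write $[\cdot]$ for the truth value, $0$ or $1$, of a condition, and put
$$w:=\binom{2n}{n}.$$

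\subsection{States and sources}
Pairs $(a^+,a^-)\in[0,1]^2$ carry the \emph{truth order}: $a\leqt b$ iff $a^+\leq b^+$ and $a^-\geq b^-$. The connectives $\wedge,\vee$ are interpreted by meet and join, and $\neg$ swaps the coordinates. The subalgebra $\mathbf4=\{0,1\}^2$ has top $\mathsf t=(1,0)$ and bottom $\mathsf f=(0,1)$.

A \emph{state} is a subset of the set $\Lit$ of the $2n$ literals. The states form a poset $W$ under inclusion, and $\Lambda_j$ is the layer of states of size $j$. We write $\up D$ and $\dn D$ for the up-set and the down-set generated by $D\subseteq W$. A state $s$ determines the homomorphism $v_s:\Lang\to\mathbf4$ with $v_s(x)=([x\in s],[\neg x\in s])$. Let $|\f|=\{s: v_s(\f)^+=1\}$. Then $\f\vdash_\BD\p$ iff $|\f|\subseteq|\p|$. By disjunctive normal form, the sets $|\f|$ are exactly the \emph{proper} up-sets of $W$, that is, those other than $\emptyset$ and $W$.

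The \emph{Routley star} $s^*$ of $s$ consists of the literals whose complementary literal is not in $s$. The star is an order-reversing involution which maps $\Lambda_j$ onto $\Lambda_{2n-j}$. Its fixed points are the $2^n$ \emph{classical} states, and it has $(w+2^n)/2$ orbits on $\Lambda_n$. An induction on $\f$ gives
\begin{equation}\label{eq:star}
v_s(\f)=\bigl([s\in|\f|],\,[s^*\notin|\f|]\bigr).
\end{equation}

A \emph{source} is a probability mass function $m$ on $W$. With $m^*(s):=m(s^*)$, its non-standard probability is
\begin{equation}\label{eq:prob}
p_m(\f)=\sum_s m(s)\,v_s(\f)=\bigl(m(|\f|),\,1-m^*(|\f|)\bigr).
\end{equation}
Every non-standard probability on $\Lang$ arises from exactly one such $m$ \cite[Theorem~4]{KMR}. The \emph{law} of $\f$ under $m$ is the distribution of $v_s(\f)$ on $\mathbf4$ when $s$ is drawn from $m$. For a substitution $\sigma:\Lang\to\Lang$, let $\sigma m$ be the image of $m$ under the map sending $s$ to the state $s'$ with $v_{s'}=v_s\circ\sigma$.

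\subsection{Beliefs and aggregation strategies}
A \emph{belief} is a map $\beta:\Lang\to[0,1]^2$ that is \emph{monotone}, meaning that $\f\vdash_\BD\p$ implies $\beta(\f)\leqt\beta(\p)$, and \emph{$\neg$-compatible}, meaning that $\beta^-(\f)=\beta^+(\neg\f)$. By contraposition in $\BD$, the beliefs are exactly the maps
$$\beta_f(\f)=\bigl(f(|\f|),\,f(|\neg\f|)\bigr),$$
where $f$ is a nondecreasing $[0,1]$-valued function on the proper up-sets.

\begin{definition}
An \emph{admissible strategy} for $k$ sources assigns to every tuple $\bm=(m_1,\dots,m_k)$ of sources a belief $\Agg_\bm$, in such a way that
$$\Agg_\bm(\sigma\f)=\Agg_{(\sigma m_1,\dots,\sigma m_k)}(\f)$$
for all formulas $\f$ and substitutions $\sigma$. It is \emph{componentwise} if there is a nondecreasing $G:[0,1]^k\to[0,1]$ such that, for both signs,
$$\Agg^\pm_\bm(\f)=G\bigl(p^\pm_{m_1}(\f),\dots,p^\pm_{m_k}(\f)\bigr).$$
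\end{definition}
Every nondecreasing $G$ defines an admissible strategy, since $p_{\sigma m}(\f)=p_m(\sigma\f)$. Weighted averages, medians, $\Min$ and $\Max$ are componentwise. A general admissible strategy may also set the negative support from one source against the positive support from another, or look at the degree of conflict $p^+(\f\wedge\neg\f)$.

The problem would be trivial under weaker requirements. Without invariance under substitution, a constant strategy produces any belief. If the outputs were not required to be monotone for all inputs, one source with $p^+$ injective on inequivalent formulas would suffice.

Write $\f\preceq_m\p$ if there is a distribution on $\{(a,b)\in\mathbf4^2:a\leqt b\}$ whose marginals are the laws of $\f$ and $\p$ under $m$.

\begin{lemma}\label{lem:compare}
If $\Agg$ is admissible and $\f\preceq_{m_i}\p$ for all $i$, then $\Agg_\bm(\f)\leqt\Agg_\bm(\p)$.
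\end{lemma}
\begin{proof}
Let $\sigma$ substitute a formula $\chi$ for every variable. Then $\Agg_\bm(\chi)=\Agg_\bm(\sigma x_1)$, and $\sigma m_i$ depends only on the law of $\chi$ under $m_i$. Hence $\Agg_\bm(\chi)$ is a function of these $k$ laws alone.

Choose a source $m_i'$ under which $(v_s(x_1),v_s(x_2))$ has the distribution witnessing $\f\preceq_{m_i}\p$. The laws of $x_1\wedge x_2$ and $x_2$ under $m_i'$ are those of $\f$ and $\p$ under $m_i$. Therefore
$\Agg_\bm(\f)=\Agg_{\bm'}(x_1\wedge x_2)\leqt\Agg_{\bm'}(x_2)=\Agg_\bm(\p)$. \hfill$\Box$
\end{proof}

Strategies will be constructed by the following standard interpolation.

\begin{lemma}\label{lem:interp}
Let $A$ be finite, $f:A\to[0,1]$ and $g:A\to[0,1]^k$. Suppose that $f(a)\leq f(b)$ whenever $g(a)\leq g(b)$ coordinatewise. Then $f=G\circ g$ for a continuous nondecreasing $G:[0,1]^k\to[0,1]$.
\end{lemma}
\begin{proof}
Let $G(y)$ be the maximum of $0$ and the numbers
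$$f(a)-K\sum_i\max\{0,g_i(a)-y_i\},\qquad a\in A.$$
For large $K$ and $y=g(b)$, only those $a$ with $g(a)\leq g(b)$ can contribute a positive number. So $G(g(b))=f(b)$. \hfill$\Box$
\end{proof}

\section{Grounding belief in sources}\label{sec:main}
We first build a panel that serves all beliefs, then show that for large $n$ one belief already needs that many sources, and finally apply both facts to the logic.

\subsection{A panel for all beliefs}
The componentwise part of the next theorem is Dilworth's embedding of a distributive lattice in a product of chains. The other part uses the fact that, by \eqref{eq:prob}, a source reports on both $m$ and $m^*$.

\begin{theorem}\label{thm:upper}
For every $n\geq2$ there are $w$ sources from which every belief is obtained by a componentwise strategy. Among them there are $(w+2^n)/2$ from which every belief is obtained by an admissible strategy.
\end{theorem}
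\begin{proof}
By the theorems of Sperner and Dilworth, $W$ can be partitioned into $w$ chains, each containing exactly one $e\in\Lambda_n$. Let $D_e$ be the part of the chain through $e$ that lies at or below $e$, and put $C_e=D_e\cup(D_{e^*})^*$. Then $C_e$ is a chain, the $C_e$ cover $W$, and $(C_e)^*=C_{e^*}$. Let $m_e$ be uniform on $C_e$, so that $m_e^*=m_{e^*}$.

The traces of two up-sets on a chain are nested. So if $m_e(U)\leq m_e(U')$ for all $e$, then $U\subseteq U'$. Given a belief $\beta$, Lemma~\ref{lem:interp} provides a nondecreasing $G$ with
$$\beta^+(\f)=G\bigl((m_e(|\f|))_{e\in\Lambda_n}\bigr).$$
The componentwise strategy defined by $G$ returns $\beta^+$, and hence $\beta$ by $\neg$-compatibility.

Now let $E$ contain one member of each orbit of the star on $\Lambda_n$. For arbitrary sources indexed by $E$, with probabilities $p_e$, put $y_e=p_e^+(\f)$ for $e\in E$, and $y_{e^*}=1-p_e^-(\f)$ for $e\in E$ with $e^*\neq e$. Define $\Agg^+(\f)=G(y)$ and $\Agg^-(\f)=\Agg^+(\neg\f)$. Each coordinate of $y$ is nondecreasing along entailment, and $y$ depends only on the values $p_e(\f)$, so this strategy is admissible. On the sources $(m_e)_{e\in E}$, equation \eqref{eq:prob} gives $y_e=m_e(|\f|)$ for all $e\in\Lambda_n$. So the strategy returns $\beta$. \hfill$\Box$
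\end{proof}

\begin{remark}
The strategies can be made independent of the order of the sources. Replace the $i$-th of the $k$ sources by $\frac1k\bigl((i-1)\delta_\Lit+(k-i)\delta_\emptyset+m_i\bigr)$, where $\delta_s$ is the point mass at $s$. Both of its supports then always lie in $[\frac{i-1}k,\frac ik]$. The strategy can sort the positive and the negative supports, undo the rescaling with truncation to $[0,1]$, and proceed as before.
\end{remark}

\subsection{A belief that needs as many sources}
Throughout this subsection, $n\geq2^{12}$. Put
$$\Lambda=\Lambda_{n-1}\cup\Lambda_n\cup\Lambda_{n+1},\qquad\rho=\lceil\log_2n\rceil,\qquad h=2\rho+1,$$
so that $128h\leq n$. Let $R$ be the set of the $2\rho$ literals of $x_1,\dots,x_\rho$, and let $q$ be the probability that $|s\cap R|=\rho$ for a uniformly random $s\in\Lambda_n$. The product $\binom{2\rho}{i}\binom{2n-2\rho}{n-i}$ is largest at $i=\rho$. So each of the $h$ values of $|s\cap R|$ has probability at most $q$, and $qh\geq1$. Put $\Delta=qw/24$. Since $w\geq4^n/(2n+1)$, we have
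\begin{equation}\label{eq:Delta}
\Delta/4\geq(n+1)2^{n+3}.
\end{equation}

We assign to each $u\in\Lambda$ an up-set which serves as its codeword. Different codewords differ substantially on the middle layer, while each comes with an antichain of almost $w$ states that avoids this layer.

\begin{lemma}\label{lem:code}
There are up-sets $K_u$, $u\in\Lambda$, such that the sets
$$X_u=K_u\cap\Lambda_n,\qquad A_u=K_u\cap\Lambda_{n-1},\qquad Z_u=A_u\cup A_u^*$$
have the following properties:
\begin{enumerate}
\item $|X_u\setminus X_v|>2\Delta$ whenever $u\neq v$;
\item $A_u^*\subseteq\Lambda_{n+1}\setminus K_u$, and hence $Z_u$ is an antichain;
\item $|Z_u|\geq w-\frac34\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The star acts in the same way on subsets of $R$, and $(s\cap R)^*=s^*\cap R$. There are $b=\binom{2\rho}{\rho}\geq4^\rho/h$ subsets of $R$ of size $\rho$. The fraction of them fixed by the star is $\theta=2^\rho/b\leq h/n$. The others form $\ell$ two-element orbits, where
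$$\ell=(1-\theta)b/2\geq b/3\geq n^2/(3h)\geq42n.$$
For each $u$, independently, form a family $\mathcal C_u$ by choosing one member of each two-element orbit uniformly at random. For $u\neq v$, the number $|\mathcal C_u\setminus\mathcal C_v|$ is binomial with parameters $\ell$ and $1/2$. By Hoeffding's inequality, it is at most $\ell/4$ with probability at most $e^{-\ell/8}\leq e^{-5n}$. There are fewer than $16^n$ pairs $(u,v)$, so we can fix the families with $|\mathcal C_u\setminus\mathcal C_v|>b/12$ for all $u\neq v$. Define the up-set
$$K_u=\{s:\ |s\cap R|>\rho\ \text{ or }\ s\cap R\in\mathcal C_u\}.$$
Then $|X_u\setminus X_v|=qw\,|\mathcal C_u\setminus\mathcal C_v|/b>2\Delta$, which is (1).

If $s\cap R$ is fixed by the star, neither $s$ nor $s^*$ lies in $K_u$. Otherwise exactly one of them does. This gives (2), and also $|X_u|=w(1-q\theta)/2$.

Choose $s\in\Lambda_n$ uniformly and delete a random literal to obtain a uniform $s'\in\Lambda_{n-1}$. If $s\in K_u$ and $s'\notin K_u$, then $|s\cap R|\in\{\rho,\rho+1\}$ and the deleted literal is in $R$. This has probability at most $q\rho/n+q(\rho+1)/n=qh/n$. Therefore
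$$|Z_u|=2|A_u|\geq\frac{wn}{n+1}\Bigl(1-q\theta-\frac{2qh}{n}\Bigr)\geq w\Bigl(1-\frac{4qh}{n}\Bigr)\geq w-\frac{qw}{32},$$
which is (3). \hfill$\Box$
\end{proof}

Fix these up-sets. For a proper up-set $U$, define
$$f(U)=\bigl[\text{there is }u\in U\cap\Lambda\text{ with }|X_u\setminus U|\leq\Delta\bigr].$$
This function is nondecreasing, so $\beta:=\beta_f$ is a belief with values in $\mathbf4$. The next lemma says that, against a suitable background, $f$ ranks one state $u$ above a whole set $D$ of other states. For $u\in\Lambda$ and $D\subseteq\Lambda$, put
$$\cost_u(D)=|D\cap\Lambda_n|+(n+1)\,|D\setminus(\Lambda_n\cup Z_u)|.$$
Note that the members of $Z_u$ cost nothing.

\begin{lemma}\label{lem:exchange}
Let $u\in\Lambda$, let $D\subseteq\Lambda$ consist of states incomparable with $u$, and suppose that $\cost_u(D)+n+1\leq\Delta$. Then there are proper up-sets $U,U'$ with
$$f(U)=1,\qquad f(U')=0,\qquad U\setminus U'=\{u\},\qquad D\subseteq U'\setminus U.$$
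\end{lemma}
\begin{proof}
The up-set $K=(K_u\setminus\dn u)\cup\up u$ has $u$ as a minimal element. Put
$$U=K\setminus\dn D,\qquad U'=(K\setminus\{u\})\cup\up D.$$
These are up-sets, and the last two assertions hold because $u\notin\dn D\cup\up D$. They are proper: $U$ contains $u$ but not the empty state, and $U'$ contains $\Lit$ but not $u$. Moreover,
$$X_u\setminus U\subseteq X_u\cap\dn(D\cup\{u\}),\qquad
(U'\cap\Lambda_n)\setminus X_u\subseteq(\Lambda_n\setminus X_u)\cap\up(D\cup\{u\}).$$
A state $d\in D\cup\{u\}$ contributes at most $n+1$ elements to each right-hand side, and at most one if $d\in\Lambda_n$. If $d\in A_u$, it contributes none, since $\dn d$ misses $\Lambda_n$ and $\up d\subseteq K_u$. If $d\in A_u^*$, it contributes none, since $\up d$ misses $\Lambda_n$ and $\dn d$ misses $K_u$. So both left-hand sides have at most $\Delta$ elements.

The first bound gives $f(U)=1$. If $v\in U'\cap\Lambda$, then $v\neq u$, so $X_v\setminus X_u$ has more than $2\Delta$ elements. By the second bound, at most $\Delta$ of them lie in $U'$. Hence $|X_v\setminus U'|>\Delta$, and $f(U')=0$. \hfill$\Box$
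\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\geq2^{12}$, let $\beta$ be as above, and let $m_1,\dots,m_k$ be any sources.
\begin{enumerate}
\item If $k<(w+2^n)/2$, there are $\f,\p$ with $\beta^+(\f)=1$, $\beta^+(\p)=0$ and $\f\preceq_{m_i}\p$ for all $i$.
\item If $k<w$, there are $\f,\p$ with $\beta^+(\f)=1$, $\beta^+(\p)=0$ and $p^+_{m_i}(\f)\leq p^+_{m_i}(\p)$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
We partition $\Lambda$ into \emph{blocks}: the orbits of the star for (1), and the singletons for (2). Write $\langle u\rangle$ for the block of $u$. Let $d$ be the size of the blocks outside $\Lambda_n$, so $d=2$ or $d=1$, respectively. In both cases $k$ is less than the number of blocks in $\Lambda_n$, and $dk\leq w+2^n\leq4^n$. We shall find $u\in\Lambda$ and a union of blocks $D$, disjoint from $\langle u\rangle$, that satisfy the hypotheses of Lemma~\ref{lem:exchange} and
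\begin{equation}\label{eq:dominate}
m_i(D)\geq m_i(\langle u\rangle)\quad\text{for all }i.
\end{equation}

For each $i$, select a block $H_i\subseteq\Lambda_n$ of largest $m_i$-mass. Some block $J=\langle j\rangle\subseteq\Lambda_n$ is never selected. Let $Z$ consist of the members of $Z_j$ that are incomparable with every member of $J$. Then $Z$ is a union of blocks, $Z\cup J$ is an antichain, and
$$|Z|\geq w-\tfrac34\Delta-4n.$$
For each $i$, select a block $H_i'\subseteq Z\cup J$ of largest $m_i$-mass. Call a block of $Z$ \emph{idle} if it is none of the $H_i'$.

\smallskip\noindent\textit{Case 1: at least $2^n$ blocks are idle.}
Fix $2^n$ idle blocks, and for each $i$ select among them a block $H_i''$ of largest $m_i$-mass. One of the fixed blocks, say $\langle u\rangle$, equals $H_i''$ for at most $k/2^n\leq2^n$ indices $i$. Let $D$ be the union of the other fixed blocks and of the blocks $H_i'$ for those indices.

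As $\langle u\rangle$ is idle, it is disjoint from $D$. Both lie in the antichain $Z\cup J$, so the members of $D$ are incomparable with $u$. For each $i$, the set $D$ contains $H_i''$ or $H_i'$, which gives \eqref{eq:dominate}. Finally $|D|\leq2^{n+2}$, so $\cost_u(D)\leq(n+1)2^{n+2}$.

\smallskip\noindent\textit{Case 2: fewer than $2^n$ blocks are idle.}
Let $I=\{i:H_i'=J\}$. Since $Z$ has $|Z|/d$ blocks, at least $|Z|/d-2^n$ indices lie outside $I$. Hence
$$d\,|I|\leq dk-|Z|+d\,2^n\leq\tfrac34\Delta+4n+3\cdot2^n.$$
Take $u=j$ and $D=Z\cup\bigcup_{i\in I}H_i$. No $H_i$ equals $J$, so $D$ is disjoint from $J$ and its members are incomparable with $u$. For \eqref{eq:dominate}, use $H_i$ if $i\in I$, and $H_i'\subseteq Z$ otherwise. Since $Z\subseteq Z_u$, we have $\cost_u(D)\leq d\,|I|$.

\smallskip
In both cases, \eqref{eq:Delta} gives
$$\cost_u(D)+n+1\leq\tfrac34\Delta+(n+1)2^{n+3}\leq\Delta.$$
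Take $U,U'$ from Lemma~\ref{lem:exchange}, and formulas with $|\f|=U$ and $|\p|=U'$. Then $\beta^+(\f)=1$ and $\beta^+(\p)=0$. We have $m_i(U')-m_i(U)\geq m_i(D)-m_i(u)\geq0$, which proves (2).

For (1), the set $D$ is closed under the star. By \eqref{eq:star}, $v_s(\f)=\mathsf f$ and $v_s(\p)=\mathsf t$ for $s\in D$, while $v_s(\f)\leqt v_s(\p)$ for $s\notin\langle u\rangle$. By \eqref{eq:dominate}, there is a measure $\nu\leq m_i$ on $D$ of total mass $m_i(\langle u\rangle)$. Pair the values of $\f$ on $\langle u\rangle$ with the value $\mathsf t$ of $\p$ on $\nu$. Pair the value $\mathsf f$ of $\f$ on $\nu$ with the values of $\p$ on $\langle u\rangle$. On the remaining mass, pair $v_s(\f)$ with $v_s(\p)$. The resulting distribution witnesses $\f\preceq_{m_i}\p$. \hfill$\Box$
\end{proof}

\begin{corollary}\label{cor:exact}
Let $n\geq2^{12}$. The least $k$ such that every belief is obtained from some $k$ sources by some admissible strategy is
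$$\frac12\left(\binom{2n}{n}+2^n\right).$$
For componentwise strategies it is $\binom{2n}{n}$. In either case, with fewer sources every aggregate differs from $\beta^+$ by at least $1/2$ on some formula.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. With fewer sources, Theorem~\ref{thm:lower} and Lemma~\ref{lem:compare} give $\f,\p$ with $\beta^+(\f)-\beta^+(\p)=1$ and $\Agg^+_\bm(\f)\leq\Agg^+_\bm(\p)$. \hfill$\Box$
\end{proof}
The constant strategy $(\frac12,\frac12)$ has error at most $1/2$ on every belief. In the worst case, therefore, being one source short is as bad as having no sources.

\subsection{Logic of belief with $k$ sources}
The upper formulas of $(\BD,M,\BD)$ in $n$ variables are built from the atoms $B\f$, $\f\in\Lang$, using $\wedge,\vee,\neg$. Sequents $\alpha\vdash\gamma$ are derived by the axioms and rules of $\BD$ together with
$$B\neg\f\dashv\vdash\neg B\f,\qquad\qquad B\f\vdash B\p\ \text{ whenever }\f\vdash_\BD\p.$$
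A belief assigns values in $[0,1]^2$ to the atoms, and thus a value $\|\alpha\|$ to every upper formula. The sequent $\alpha\vdash\gamma$ \emph{holds} if $\|\alpha\|\leqt\|\gamma\|$. A \emph{$k$-source model} consists of $k$ sources and an admissible strategy, and uses the belief that they produce.

\begin{corollary}\label{cor:logic}
Let $n\geq2^{12}$. The logic $(\BD,M,\BD)$ in $n$ variables is sound for $k$-source models. It is complete for them iff $k\geq(w+2^n)/2$. It is complete for those with a componentwise strategy iff $k\geq w$.
\end{corollary}
\begin{proof}
The calculus is sound for all beliefs, because $[0,1]^2$ is a De Morgan lattice and the modal axioms express monotonicity and $\neg$-compatibility.

Suppose that $\alpha\vdash\gamma$ is not derivable. Take a prime filter $P$ of the Lindenbaum algebra that contains $\alpha$ but not $\gamma$. The map $\eta\mapsto([\eta\in P],[\neg\eta\in P])$ is a homomorphism into $\mathbf4$. Its values on the atoms form a belief under which $\|\alpha\|^+=1$ and $\|\gamma\|^+=0$. If $k$ meets the stated bound, Theorem~\ref{thm:upper} realizes this belief in a model, ignoring any surplus sources.

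Now let $k$ be below the bound. Choosing one formula for each proper up-set, consider the sequent $\alpha\vdash\gamma$ given by
$$\bigwedge\{B\f:\beta^+(\f)=1\}\ \vdash\ \bigvee\{B\p:\beta^+(\p)=0\}.$$
It fails under $\beta$, so it is not derivable. By Theorem~\ref{thm:lower}(1) and Lemma~\ref{lem:compare}, it holds in every $k$-source model if $k<(w+2^n)/2$. If the strategy is componentwise and $k<w$, Theorem~\ref{thm:lower}(2) gives $\|\alpha\|^+\leq\|\gamma\|^+$. Applied to the sources $m_i^*$, it gives $\|\alpha\|^-\geq\|\gamma\|^-$ by \eqref{eq:prob}. \hfill$\Box$
\end{proof}
The same proof works if sequents are read as preserving the designated values $(1,a)$.

\section{Classical sources}\label{sec:classical}
Suppose that all sources are concentrated on the set $V$ of classical states. Then $\f\preceq_m\p$ iff $m(|\f|)\leq m(|\p|)$, and every subset of $V$ has the form $|\f|\cap V$. By Lemmas~\ref{lem:compare} and~\ref{lem:interp}, the question for beliefs that respect classical entailment becomes the following one, with $N=2^n$.

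Let $V$ be any set of $N$ points, and let $f$ be a \emph{capacity} on $V$, by which we mean a nondecreasing function from the subsets of $V$ to $[0,1]$. Say that $f$ \emph{comes from $k$ measures} if
$$f(P)=G\bigl(m_1(P),\dots,m_k(P)\bigr)\qquad\text{for all }P\subseteq V,$$
for some probability measures $m_i$ on $V$ and some nondecreasing $G$. The $N$ point masses serve every $f$.

\begin{theorem}\label{thm:classical}
If $N\geq64$, every capacity on $N$ points comes from $N-2$ measures. If $N$ is sufficiently large, there is a capacity with values in $\{0,\frac12,1\}$ that does not come from fewer.
\end{theorem}
We prove the two parts in turn. For $a\in V$ and $S\subseteq V\setminus\{a\}$, say that $a$ \emph{beats} $S$ if
$$f(z\cup\{a\})>f(z\cup S)\quad\text{for some }z\subseteq V\setminus(S\cup\{a\}).$$
If $a$ beats $S$, then it beats every subset of $S$.

\subsection{Two measures can be saved}
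We use two known facts. The first is the reverse Sauer inequality \cite{BR}: for a family $\mathcal E$ of subsets of a finite set, there are at most $|\mathcal E|$ sets $S$ such that $\mathcal E$ contains an interval $\{y:z\subseteq y\subseteq z\cup S\}$ with $z\cap S=\emptyset$. The second concerns a nonincreasing Boolean function of at most $N$ independent uniform bits. The \emph{influence} of a bit is the probability that flipping it changes the value, and the influences sum to at most $\sqrt N$; see \cite[Chapter~2]{ODonnell}.

\begin{lemma}\label{lem:partition}
Let $N\geq64$ and let $f$ be a capacity on $V$. There are a partition $V=A\cup A'$ and points $a\in A$, $b\in A'$ such that $a$ does not beat $A'$, $b$ does not beat $A$, and $f(\{a,b\})\leq f(V\setminus\{a,b\})$.
\end{lemma}
\begin{proof}
If two disjoint pairs $e,e'$ both violated the last inequality, we would have
$$f(e)>f(V\setminus e)\geq f(e')>f(V\setminus e')\geq f(e).$$
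So there is a set $V'$ of at least $N-2$ points in which all pairs satisfy it.

Suppose that the lemma fails. For a uniformly random $S\subseteq V\setminus\{a\}$, let $\pi(a|b)$ be the probability that $a$ beats $S$ given $b\in S$. Let $\pi(a|b,c)$ be the same probability given $b,c\in S$. Averaging over the partitions with $a\in A$ and $b\in A'$ gives
$$\pi(a|b)+\pi(b|a)\geq1\qquad\text{for distinct }a,b\in V'.$$
Let $I_a(c)$ be the influence of $c$ on the function $S\mapsto[a\text{ beats }S]$. The difference $\pi(a|b)-\pi(a|b,c)$ is half the influence of $c$ conditional on $b\in S$, so it is at most $I_a(c)$.

For a random triple in $V'$, the six influences $I_x(y)$ with $x\neq y$ in the triple have expected sum at most $6\sqrt N/(N-3)<1$. Fix a triple $\{a,b,c\}$ for which the sum is less than $1$. Adding the inequalities for its three pairs, we obtain
\begin{equation}\label{eq:three}
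\pi(a|b,c)+\pi(b|a,c)+\pi(c|a,b)>1.
\end{equation}

Put $V_0=V\setminus\{a,b,c\}$ and $\mathcal E_a=\{y\subseteq V_0:f(y\cup\{a\})>f(y\cup\{b,c\})\}$, and define $\mathcal E_b,\mathcal E_c$ symmetrically. These families are pairwise disjoint. For instance, $y\in\mathcal E_a\cap\mathcal E_b$ would give both $f(y\cup\{a\})>f(y\cup\{b\})$ and the reverse inequality.

If $S\subseteq V_0$ and $a$ beats $S\cup\{b,c\}$ with witness $z$, then $\mathcal E_a$ contains every $y$ with $z\subseteq y\subseteq z\cup S$. By the reverse Sauer inequality, $\pi(a|b,c)\leq|\mathcal E_a|/2^{N-3}$, and likewise for $b$ and $c$. So the sum in \eqref{eq:three} is at most $1$, a contradiction. \hfill$\Box$
\end{proof}

\begin{proof}[of the first part of Theorem~\ref{thm:classical}]
Take $a,b,A,A'$ from Lemma~\ref{lem:partition}. For each $i\in V\setminus\{a,b\}$, let $m_i$ give the points $i,a,b$ the masses $\frac47,\frac27,\frac17$ if $i\in A'$, and $\frac47,\frac17,\frac27$ if $i\in A$. By Lemma~\ref{lem:interp}, it suffices to show that $f(P)\leq f(Q)$ whenever $m_i(P)\leq m_i(Q)$ for all $i$.

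Since $4>2+1$, we have $P\setminus\{a,b\}\subseteq Q$. We may assume $P\not\subseteq Q$, which leaves three possibilities.
\begin{itemize}
\item $P\cap\{a,b\}=\{a\}$ and $Q\cap\{a,b\}=\{b\}$. The measures indexed by $A'\setminus\{b\}$ force $A'\subseteq Q\setminus P$. With $z=P\setminus\{a\}$, we get $f(P)\leq f(z\cup A')\leq f(Q)$, because $a$ does not beat $A'$.
\item The same with $a$ and $b$ exchanged. Here we use that $b$ does not beat $A$.
\item $Q\cap\{a,b\}$ is a proper subset of $P\cap\{a,b\}$. Then every $i\in V\setminus\{a,b\}$ lies in $Q\setminus P$, so $f(P)\leq f(\{a,b\})\leq f(V\setminus\{a,b\})\leq f(Q)$. \hfill$\Box$
\end{itemize}
\end{proof}

\subsection{Three measures cannot be saved}
Call $S\subseteq V$ \emph{small} if $|S|\leq N/3+1$. We use the following result of Erd\H{o}s \cite{Erdos}: for every $r$ there is a finite tournament in which, given any set of at most $r$ vertices, some other vertex has an arc to each of them.

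\begin{lemma}\label{lem:beats}
For all sufficiently large $N$ there is a capacity with values in $\{0,\frac12,1\}$ for which every point $a$ beats every small set not containing $a$.
\end{lemma}
\begin{proof}
Put $\varepsilon=10^{-3}$ and $r=2/\varepsilon^2$. Fix a tournament $\Gamma$ with the above property for sets of at most $2r$ vertices. Let $\mu$ be the uniform probability on $V$, with inner product $\langle\cdot,\cdot\rangle$. All terms $o(1)$ refer to $N\to\infty$ and are uniform in the sets and indices involved.

\smallskip\noindent\textit{The codewords.}
An \emph{index} is a triple $\iota=(g,a,\lambda)\in\Gamma\times V\times\{1,2\}$, with \emph{vertex} $g$ and \emph{level} $\lambda$. For each index choose $Q_\iota\subseteq V$, including each point independently with probability $2/5$. There are $O(N)$ indices. By Hoeffding's inequality, we can fix the sets so that the intersection of those with any $t\leq4$ distinct indices has measure $(2/5)^t+o(1)$. Put $X_\iota=Q_\iota$ if $\iota$ has level $1$, and $X_\iota=V\setminus Q_\iota$ if it has level $2$. Put $Y_\iota=V\setminus X_\iota$.

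\smallskip\noindent\textit{The vertex of a small set $S$.}
Let $\chi_\iota=1_{Q_\iota}-2/5$. Call the functions $\chi_\iota$ and $\chi_\iota\chi_\kappa$, for $\iota\neq\kappa$, \emph{monomials}. They are bounded by $1$, and distinct monomials have inner product $o(1)$.

Fewer than $r$ monomials $\chi$ satisfy $|\langle1_S,\chi\rangle|>\varepsilon$. Otherwise, applying the Cauchy--Schwarz inequality to a signed sum of $r$ of them would give $r\varepsilon<\sqrt{r+o(1)}$, contrary to $r\varepsilon^2=2$. Call a vertex \emph{$S$-bad} if it is the vertex of an index occurring in one of these monomials. At most $2r$ vertices are $S$-bad. Choose a vertex $g(S)$ that is not $S$-bad and has an arc to every $S$-bad vertex.

\smallskip\noindent\textit{The level of a small set $S$.}
Call $S$ \emph{heavy} on $E\subseteq V$ if $\mu(S\cap E)>\frac58\mu(E)$. It is heavy on no set $V\setminus Q_\iota$, since $\frac58\cdot\frac35>\frac13$. It is heavy on at most one set $Q_\iota$, since two would give
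$$\mu(S)\geq2\cdot\tfrac58\cdot\tfrac25-\tfrac4{25}-o(1)=0.34-o(1).$$
So we can choose $\lambda(S)\in\{1,2\}$ such that $S$ is heavy on no $Q_\iota$ of level $\lambda(S)$.

\smallskip\noindent\textit{The capacity.}
For a small $S$ and $a\notin S$, let $\iota=(g(S),a,\lambda(S))$ and $z=X_\iota\setminus(S\cup\{a\})$. Put $x(a,S)=z\cup\{a\}$ and $y(a,S)=z\cup S$. Define
$$f(P)=\tfrac12\max\{\lambda(S):x(a,S)\subseteq P\},$$
where the maximum ranges over all such pairs $(a,S)$ and is $0$ if there are none. Then $f$ is a capacity, and $f(x(a,S))\geq\lambda(S)/2$. It remains to prove that
\begin{equation}\label{eq:cross}
x(a,S)\not\subseteq y(a',S')\quad\text{whenever }\lambda(S)\geq\lambda(S').
\end{equation}
Indeed, this gives $f(y(a',S'))<\lambda(S')/2\leq f(x(a',S'))$, so that $a'$ beats $S'$.

If $a=a'$, the point $a$ proves \eqref{eq:cross}. Otherwise the indices $\iota,\iota'$ of the two pairs are distinct. Put $E=X_\iota\cap Y_{\iota'}$. Any point of $E\setminus(S\cup S')$ proves \eqref{eq:cross}. We can write
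$$1_{X_\iota}=\tau\pm\chi_\iota,\qquad1_{Y_{\iota'}}=\tau'\pm\chi_{\iota'},\qquad\tau,\tau'\in\{\tfrac25,\tfrac35\},$$
and then $\mu(E)=\tau\tau'+o(1)$. Since $g(S)$ is not $S$-bad, expanding the product gives
$$\mu(S\cap E)\leq\tau\,\mu(S\cap Y_{\iota'})+2\varepsilon.$$
The set $S$ is not heavy on $Y_{\iota'}$: either $Y_{\iota'}=V\setminus Q_{\iota'}$, or $Y_{\iota'}=Q_{\iota'}$ and $\lambda(S)=\lambda(S')=2$. Hence
$$\mu(S\cap E)\leq\tfrac58\tau\tau'+2\varepsilon+o(1).$$
If $g(S')$ is not $S$-bad, then $\mu(S\cap Y_{\iota'})\leq\tau'\mu(S)+\varepsilon$, and the bound improves to
$$\mu(S\cap E)\leq\tfrac13\tau\tau'+3\varepsilon+o(1).$$
Symmetrically, $S'$ is not heavy on $X_\iota$: either $X_\iota=V\setminus Q_\iota$, or $X_\iota=Q_\iota$ and $\lambda(S)=\lambda(S')=1$. So the first bound also holds for $\mu(S'\cap E)$, and the improved bound holds for it if $g(S)$ is not $S'$-bad.

If $g(S')$ were $S$-bad and $g(S)$ were $S'$-bad, then $\Gamma$ would have arcs in both directions between these vertices. So at least one improvement applies, and
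$$\mu((S\cup S')\cap E)\leq\tfrac{23}{24}\tau\tau'+5\varepsilon+o(1)<\mu(E),$$
because $\tau\tau'/24\geq1/150>5\varepsilon$. This proves \eqref{eq:cross}. \hfill$\Box$
\end{proof}

\begin{proof}[of the second part of Theorem~\ref{thm:classical}]
Suppose that the capacity of Lemma~\ref{lem:beats} comes from $k\leq N-3$ measures. For each $m_i$, select a point $z_i$ of largest mass. Let $T$ consist of three points that are never selected, and for each $m_i$ select a point $t_i\in T$ of largest mass within $T$. Some $a\in T$ equals $t_i$ for at most $k/3$ indices. The set
$$S=(T\setminus\{a\})\cup\{z_i:t_i=a\}$$
is small, omits $a$, and satisfies $m_i(S)\geq m_i(\{a\})$ for all $i$. Thus $m_i(z\cup\{a\})\leq m_i(z\cup S)$ for all $i$ and every $z$ disjoint from $S\cup\{a\}$. As $G$ is nondecreasing, $a$ does not beat $S$. This contradicts Lemma~\ref{lem:beats}. \hfill$\Box$
\end{proof}

\section{Conclusion and further directions}
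Once all admissible strategies are allowed, every monotone coherent belief in $n\geq2$ variables is grounded in probabilistic sources. For $n\geq2^{12}$ we have found the exact number of sources that this takes, and it is also the point at which the logic becomes complete.

The comparison with classical sources shows what the information order on states contributes. Classical states form a single antichain, so a codeword must share its points with the set to be beaten, and two sources can be saved. Over $\BD$, the codeword can be written on the middle layer while almost all of the set to be beaten lies on the two adjacent layers. This removes the saving.

We have not determined the exact values over $\BD$ for $2\leq n<2^{12}$, nor an explicit threshold for the classical lower bound. Our strategies are also not required to preserve unanimous values. That requirement costs at most two more sources: add $\delta_\emptyset$ and $\delta_\Lit$ to the panel, and clip each output coordinate to the interval between the least and the greatest corresponding input. We do not know whether it costs any.

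\end{document}
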